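\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{{\mathcal E}}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sR}{{\mathcal R}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\cA}{{\mathsf A}}
\newcommand{\cB}{{\mathsf B}}
\newcommand{\eps}{\epsilon}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Ehat}{\widehat{\sE}}
\newcommand{\un}[1]{\underline{#1}}

\begin{document}

\title{Corrupted Sources Are Complementary: \\ Sharp Minimax Risk for Multiple Noisy Samples \\ and for Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scott and Zhang combine training samples with noisy labels by giving each sample one weight, proportional to a signal-to-noise ratio. We show that one number per sample is not enough. For the logistic loss and a Gaussian kernel, we exhibit two sources that together allow excess risk of order $1/n$ up to logarithms, although each alone forces $n^{-1/2}$, and so does every choice of weights in their rule. We then determine the minimax excess risk of competing with $M$ decision functions, for every convex loss and every collection of sources. The bounds match up to a universal factor that tends to one as $M\to\infty$. The risk depends on the sources through a Fisher information \emph{function}, no smaller summary suffices, and the optimal rule weights the sources differently at each probability threshold. A randomized pairing of bags extends the characterization, with its sharp constant, to learning from label proportions with arbitrary bag sizes.
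\end{abstract}

\section{INTRODUCTION}

We consider a learner who wants a binary classifier for a clean distribution, and who holds several independent samples whose labels have been flipped at known, different rates. \citet{scott19} propose to correct the loss on each sample and minimize a weighted sum of the empirical risks. Their generalization bound is smallest when each weight is proportional to a signal-to-noise ratio (SNR), and it then decays as the inverse square root of the total SNR. By pairing bags, they obtain a similar bound for learning from label proportions (LLP). We ask how far any learner can improve on these guarantees.

The answer depends on an effect that a total SNR cannot express. Suppose one annotator misses half of the positive examples but never mislabels a negative one, and a second does the reverse. The first is good at confirming that a class probability is close to $0$, and the second that it is close to $1$. The logistic loss requires both. We show that $n$ labels from each annotator are worth about $n^2$ labels from either one. Weighting the two samples destroys this advantage, since each annotator then adds noise where the other was exact. The example is a special case of a formula that gives the value of any collection of sources under any convex loss.

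\subsection{Related Work and Contributions}

Corrected losses are due to \citet{natarajan18}. Sources of unequal quality were studied by \citet{crammer05} and by \citet{rooyen18}, who prove an upper bound in terms of the norms of the corrected losses and a lower bound in terms of a sum of contraction coefficients. These do not match in general. Like the bounds of \citet{scott19,scott20}, they assign one number to each source. \citet{song20} compare the efficiency of loss correction and maximum likelihood for a logistic model with one noisy source. Relative to these works, we give matching bounds for all collections and all convex losses, identify the summary that must replace the SNR, and show that scalar weights can lose a polynomial factor.

For LLP, \citet{oliveira26} show that a scalar effective sample size governs the minimax rate for estimating the class-conditional probability of a fixed set. This agrees with what we find for the hinge loss, but no scalar plays that role for general losses. \citet{busa25} obtain nearly optimal rates for the squared loss in a different model, in which all bags have the same distribution and their realized label counts are revealed.

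Competing with finitely many predictors from one clean sample is a classical problem. Rates, and often constants, are known for the standard losses \citep{cesa97,haussler98,vovk98,audibert09}, and we borrow several tools from this literature. These are the aggregating algorithm \citep{vovk98}, Barron's chain rule argument as used by \citet{audibert09}, the threshold representation of proper losses \citep{schervish89}, and the reading of mixability as curvature relative to entropy \citep{erven12}. Our formula is a value of information in the sense of \citet{stratonovich65}, and our lower bound uses the strong converse argument of \citet{wolfowitz57}. What is new in the upper bound is a way to handle observations that are not identically distributed: we divide the \emph{loss} among them, so that each learns the part it is best suited to.

\subsection{Notation and Terminology}

A \emph{loss} is a function $\ell:\R\times\{-1,1\}\to[0,\infty)$, and throughout it is convex in its first argument. It is a \emph{margin loss} if $\ell(t,y)=\varphi(yt)$. For $p\in[0,1]$ we write $\ell(t,p)=p\,\ell(t,1)+(1-p)\,\ell(t,-1)$, and likewise for other functions of a label. The \emph{Bayes risk}
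$$H(p):=\inf_t \ell(t,p)$$
is concave and continuous on $[0,1]$. A decision function is a measurable $f:\sX\to\R$, with risk $\sE_P(f)=\E_P\,\ell(f(X),Y)$. We put $\eta(x)=P(Y=1\mid X=x)$ and $\un p=\min(p,1-p)$. Logarithms are natural, and $\asymp$ denotes equality up to universal constant factors.

\subsection{Outline}

Sec.~\ref{sec:mult} gives the minimax risk for multiple corrupted sources, and Sec.~\ref{sec:llp} does the same for LLP. Sec.~\ref{sec:rules} describes the optimal rule and proves a limit on rules with scalar weights. Sec.~\ref{sec:disc} discusses the scope of the results, and Sec.~\ref{sec:proofs} contains the proofs.

\section{MINIMAX RISK FOR MULTIPLE CORRUPTED SOURCES}
\label{sec:mult}

\subsection{The Information Function of a Collection}

Let $\rho=(\rho^+,\rho^-)\in[0,1]^2$ satisfy $\theta:=1-\rho^+-\rho^->0$. A draw $(X,\Yt)$ from $P^\rho$ is a draw from $P$ whose label is flipped with probability $\rho^+$ if positive and $\rho^-$ if negative. At a point where $\eta(x)=p$, the noisy label equals $z\in\{-1,1\}$ with probability $\lambda^\rho_z(p)$, and has Fisher information $I_\rho(p)$ about $p$, where
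$$
\lambda^\rho_{1}(p)=\rho^-+\theta p,\qquad \lambda^\rho_{-1}(p)=\rho^++\theta(1-p),\qquad I_\rho(p)=\sum_z\frac{\theta^2}{\lambda_z^\rho(p)}=\frac{\theta^2}{\lambda^\rho_1(p)\lambda^\rho_{-1}(p)} .
$$
A \emph{collection} consists of $N$ independent samples, the $i$th containing $n_i$ iid draws from $P^{\rho_i}$. Its entropy and its \emph{information function} are
$$
\Phi(p):=-\sum_{i,z} n_i\,\lambda^{\rho_i}_z(p)\log\lambda^{\rho_i}_z(p),\qquad I(p):=-\Phi''(p)=\sum_i n_iI_{\rho_i}(p).
$$
We study the minimax excess risk
\begin{equation}
\label{eq:minimax}
\sR_M:=\sup_{\sX,\ |\sF|\le M}\ \inf_{\fh}\ \sup_P\ \Big(\E\,\sE_P(\fh)-\min_{f\in\sF}\sE_P(f)\Big).
\end{equation}
Here $\sF$ is a class of bounded decision functions on $\sX$, and $P$ is arbitrary. The learner $\fh$ knows the $\rho_i$, may be randomized, and need not return an element of $\sF$. We always take $M\ge2$ and write $d=\log M$.

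\subsection{Matching Upper and Lower Bounds}

A \emph{split} of $p$ is a distribution with mean $p$ on at most two points of $[0,1]$. A \emph{plan} is a random choice of split: a pair $(W,U)$ such that $W$ takes finitely many values and the law of $U$ given $W$ is a split. Writing $\bar U=\E[U\mid W]$, the \emph{gap} of a function $F$ under the plan is $J_F:=\E[F(\bar U)-F(U)]$.

Think of $U$ as an unknown class probability. Then $J_H$ is the cost of not knowing $U$, and $J_\Phi$ is the sum over all observations of the information that a noisy label carries about it. Define
$$
V(d):=\sup\{J_H\ :\ \text{plans with } J_\Phi\le d\},\qquad \varepsilon_d:=\frac{9\log(2+d)}{\sqrt d}.
$$

\begin{thm}
\label{thm:main}
For every loss, every collection and every $M\ge 2$,
$$
\max\Big\{\frac1{96},\,1-\varepsilon_d\Big\}\,V(d)\ \le\ \sR_M\ \le\ V(d).
$$
\end{thm}

Thus $\sR_M/V(d)\to1$ as $M\to\infty$, uniformly over all losses with $V(d)>0$ and all collections. There is no condition on the sample sizes or noise rates; for instance, every $n_i$ may equal one.

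To compute rates we use a modulus of smoothness of the kind introduced by \citet{ditzian87}. For $0<h\le\un p$ let $\Delta_F(p,h):=F(p)-\frac12F(p-h)-\frac12F(p+h)$, and set
$$
\psi(d):=\sup\{\Delta_H(p,h)\ :\ 0<h\le \un p,\ \ h^2I(p)\le d\}.
$$

\begin{prop}
\label{prop:mod}
$\psi(d)\le V(d)\le4\psi(d)$.
\end{prop}

For the common losses, the rate is expressed by one of the two quantities
$$
S:=\frac{I(1/2)}4=\sum_i n_i\frac{(1-\rho_i^+-\rho_i^-)^2}{1-(\rho_i^+-\rho_i^-)^2},\qquad
\tau:=\sup\{\un p\ :\ 0<p<1,\ \un p^2I(p)\le d\}.
$$

\begin{cor}
\label{cor:losses}
For every collection, $\sR_M$ has the following order, up to universal constants.
\begin{center}
\begin{tabular}{c||c|c|c|c}
loss & hinge & squared & logistic & exponential\\
$\varphi(t)$ & $(1-t)_+$ & $(1-t)^2$ & $\log(1+e^{-t})$ & $e^{-t}$\\ \hline
$\sR_M$ & $\min(1,\sqrt{d/S})$ & $\min(1,d/S)$ & $\tau$ & $\sqrt\tau$
\end{tabular}
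\end{center}
For the hinge loss, $\sR_M\sim\sqrt{2d/S}$ as $d\to\infty$ and $d/S\to0$.
\end{cor}

For the first two losses an additive SNR does exist, and it is $S$. Its $i$th term exceeds the SNR of \citet{scott19} by the factor $(1+|\rho_i^+-\rho_i^-|)/(1-|\rho_i^+-\rho_i^-|)$, which is unbounded. Their bound favors symmetric noise, but for a given value of $\rho^++\rho^-$, symmetric noise minimizes $S$.

For the other two losses, noise changes the exponent. A single source with $n\ge d$ and $\rho^++\rho^-\le\frac12$ has $I(p)\asymp n/(\rho^-+p)$ for $p\le\frac12$, and symmetrically for $p\ge\frac12$. Hence
$$
\tau\asymp \frac dn+\sqrt{\frac{\max(\rho^+,\rho^-)\,d}{n}} .
$$
Any fixed amount of noise turns the logistic rate $d/n$ into $\sqrt{d/n}$. For the exponential loss the rate becomes $(d/n)^{1/4}$, so a guarantee of order $n^{-1/2}$ that is uniform over $\sF$ cannot extend to all non-Lipschitz losses.

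The two annotators of the introduction form the collection
\begin{equation}
\label{eq:pair}
\rho_1=(\tfrac12,0),\qquad\rho_2=(0,\tfrac12),\qquad n_1=n_2=n .
\end{equation}
Alone, each has logistic rate $\sqrt{d/n}$. Together they have $I(p)\ge\frac n{2p}+\frac n{2(1-p)}=-\frac n2H''(p)$. Therefore $J_H\le 2J_\Phi/n$ for every plan, and
\begin{equation}
\label{eq:fast}
\sR_M\le 2d/n .
\end{equation}

\subsection{Comparing Collections}

The next result says that the whole function $I$ is needed, that the quadratic gain just seen is the largest possible, and that any number of sources can be complementary. Subscripts indicate the collection.

\begin{thm}
\label{thm:compare}
Fix $M$, and let $\cA$ and $\cB$ be collections.
\begin{enumerate}
\item[(a)] If $c\ge1$ and $I_\cB\le cI_\cA$, then $V_\cA(d)\le cV_\cB(d)$ for every loss. Conversely, there is a $1$-Lipschitz loss, depending only on $\cB$, with the following property. If $0<c<\sup_pI_\cB(p)/I_\cA(p)$, then $V_\cA(d)>cV_\cB(d)$ once all sample sizes are multiplied by a sufficiently large integer.
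\item[(b)] If $S_\cA\ge2S_\cB^2/d$, then $V_\cA(d)\le4V_\cB(d)$ for every loss.
\item[(c)] For all $N\ge2$ and $C>1$, there are a $1$-Lipschitz margin loss and $N$ sources with symmetric noise such that deleting any one source multiplies $\sR_M$ by more than $C$.
\end{enumerate}
\end{thm}

By (a), two collections are equally valuable for all losses at all scales if and only if they have the same information function. By (b), the scalar $S$ determines the amount of data required only up to squaring, and \eqref{eq:fast} shows that the square is needed.

\section{LEARNING FROM LABEL PROPORTIONS}
\label{sec:llp}

\subsection{Probabilistic Model}

There are $N$ independent bags. Bag $i$ holds $m_i$ iid instances from $\gamma_iP_++(1-\gamma_i)P_-$, where the proportions $\gamma_i$ are known and not all equal. This is the independent instance model of \citet{scott20}, and it is the model of \citet{scott19} conditioned on the bag sizes. Performance is measured by the balanced error rate $\frac12\E_{P_+}\ell(f(X),1)+\frac12\E_{P_-}\ell(f(X),-1)$.

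Let $\pi=\sum_im_i\gamma_i/\sum_im_i$, and let $P$ have class prior $\pi$ and class-conditional distributions $P_\pm$. The balanced error rate is the risk under $P$ of the loss with values $\ell(t,1)/(2\pi)$ and $\ell(t,-1)/(2-2\pi)$. In the LLP setting, $H$ denotes the Bayes risk of this reweighted loss, and $\sR_M$ is defined by \eqref{eq:minimax} with the inner supremum over $P_+$ and $P_-$.

An instance of bag $i$ has density $\lambda_i(\eta(x))$ with respect to the $X$-marginal of $P$, where
$$
\lambda_i(p):=\frac{\gamma_ip}{\pi}+\frac{(1-\gamma_i)(1-p)}{1-\pi}=1+\theta_i(p-\pi),\qquad\theta_i:=\frac{\gamma_i-\pi}{\pi(1-\pi)} .
$$
We therefore set $\Phi=-\sum_im_i\lambda_i\log\lambda_i$ and $I=-\Phi''=\sum_im_i\theta_i^2/\lambda_i$. Define $V$, $\psi$ and $\tau$ as before, and let $V_\pi(d)$ be the supremum defining $V(d)$ restricted to plans with $\E U=\pi$.

\subsection{Matching Bounds for LLP}

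\begin{thm}
\label{thm:llp}
For every loss, all bag sizes and proportions, and every $M\ge2$,
$$
\max\Big\{\frac{\un\pi}{96},\,1-\frac{\varepsilon_d}{\un\pi}\Big\}\,V_\pi(d)\ \le\ \sR_M\ \le\ \Big(1+\frac3{\sqrt{\un\pi d}}\Big)^2V_\pi(d).
$$
Moreover $\un\pi\,\psi(d)\le V_\pi(d)\le4\psi(d)$. For the hinge loss and fixed $\pi$, we have $\sR_M\sim\sqrt{2d/S}$ as $d\to\infty$ and $d/S\to0$, where now $S:=4\sum_im_i(\gamma_i-\pi)^2$.
\end{thm}

For bags of equal size $m$, the bound of \citet{scott19} is governed by $\sum 2m(\gamma^+-\gamma^-)^2$, summed over pairs of bags. This sum is at most $S$, and it is at least $S/2$ when every pair straddles a median proportion. For the hinge loss, their optimized quantity is thus within a factor of two of the right one.

For the logistic loss it is not. When $\pi=\frac12$, the table of Corollary~\ref{cor:losses} holds for LLP with the same proof. Two bags of size $n$ with proportions $\frac14$ and $\frac34$ have $I\asymp n$. Adding one pure bag of each class, of size $n_0\in[d,n]$, gives $I(p)\asymp n+n_0/\un p$ and $\sR_M\asymp\min(\sqrt{d/n},\,d/n_0)$. For fixed $M$ and $n_0\asymp n^{3/4}$, the pure bags change $S$ by a factor $1+o(1)$ and improve the rate from $n^{-1/2}$ to $n^{-3/4}$.

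\subsection{Randomized Pairing of Bags}
\label{sec:pairing}

The upper bound comes from turning bags into corruptions of the one distribution $P$. Regard each instance as a bag of size one. Put the instances with $\theta_i>0$ in one queue and those with $\theta_i<0$ in another, each in decreasing order of $|\theta_i|$. While both queues are nonempty, let $i$ and $i'$ be their respective heads and set
$$\alpha=\frac{|\theta_{i'}|}{\theta_i+|\theta_{i'}|}.$$
With probability $\alpha$, remove instance $i$ and output it with label $1$. Otherwise remove $i'$ and output it with label $-1$. The other instance is not examined and stays in its queue.

Since $\alpha\lambda_i+(1-\alpha)\lambda_{i'}\equiv1$, the conditional law of the output given the past is $P^\rho$, with $\lambda^\rho_1=\alpha\lambda_i$ and $\lambda^\rho_{-1}=(1-\alpha)\lambda_{i'}$. Theorem~\ref{thm:llp} shows that this reduction asymptotically loses nothing, whatever the loss.

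\section{DISCRIMINATION RULES}
\label{sec:rules}

\subsection{Weights that Depend on the Threshold}
\label{sec:threshold}

A \emph{weight function} is a measurable $\omega:(0,1)\to[0,\infty)$ such that $\un c\,\omega(c)$ is bounded. It defines a proper loss for probability estimates $q\in(0,1)$,
$$
g_\omega(q,1):=\int_q^1(1-c)\,\omega(c)\,dc,\qquad g_\omega(q,-1):=\int_0^qc\,\omega(c)\,dc ,
$$
which is a mixture of cost-sensitive classification losses with thresholds $c$ \citep{schervish89}. The rule behind Theorem~\ref{thm:main} first replaces $\ell$ by a suitable $g_\omega$. It then gives source $i$ the weight
$$
w_i(c)=\frac{n_iI_{\rho_i}(c)}{I(c)}
$$
at threshold $c$, and charges each of its observations the corrected version of the loss $g_{w_i\omega/n_i}$. These losses add up to an unbiased estimate of the $g_\omega$-risk. If the $w_i$ were constant, this would be the objective of \citet{scott19}. Finally, the rule runs exponential weights on these losses and combines the rounds as described in the proof of Theorem~\ref{thm:master}.

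\subsection{A Lower Bound for Scalar Weights}

Recall that the corrected loss $\ell^\rho$ is the solution of $\sum_z\lambda_z^\rho(p)\,\ell^\rho(t,z)=\ell(t,p)$ for all $p$. For a probability vector $w$, let
$$\Ehat_w(f)=\sum_i\frac{w_i}{n_i}\sum_{j}\ell^{\rho_i}(f(X_{ij}),\Yt_{ij}).$$
A \emph{weighted minimizer} is a minimizer of $\Ehat_w(f)+\Omega(\|f\|)$ over the reproducing kernel Hilbert space of a kernel $k$, for some $w$ and some nondecreasing $\Omega:[0,\infty)\to[0,\infty]$ with $\Omega(0)=0$. This includes the regularized rule of \citet{scott19}, and minimization over the centered ball $B_k(R)$ of any radius $R$. We use the loss and kernel of their implementation.

\begin{thm}
\label{thm:kernel}
Let $\ell$ be the logistic loss and $k$ a fixed Gaussian kernel on $[0,1]^D$. Let $n$ be sufficiently large and $\log^2n\le R\le n$, and measure excess risk relative to $\inf_{f\in B_k(R)}\sE_P(f)$. For the sources \eqref{eq:pair}:
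\begin{enumerate}
\item[(a)] Some learner has expected excess risk at most $C_k(\log n)^{D+1}/n$ for every $P$, where $C_k$ depends only on $k$ and $D$.
\item[(b)] There is a fixed $P$ such that, with probability at least $1/20$, every weighted minimizer has excess risk at least $1/(9\sqrt n)$.
\item[(c)] If all $2n$ observations come from just one of the two sources, every learner has expected excess risk at least $1/(32\sqrt n)$ for some $P$.
\end{enumerate}
\end{thm}

Part (b) holds for all weights and penalties simultaneously. Tuning them on the data, or even on the true risk, does not help. So the rate proved by \citet{scott19} is tight for their rule on this example, while another rule nearly squares it.

\section{DISCUSSION}
\label{sec:disc}

Information from corrupted sources adds at each probability threshold separately, and the loss determines which thresholds matter. A source can therefore be nearly useless alone and indispensable in a collection, and ranking sources by a single score can be far from optimal.

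Our upper bounds hold in expectation and assume known noise rates. The sharp constants concern the worst class of a given size, and particular classes can be easier. The learner in Theorem~\ref{thm:kernel}(a) aggregates over a net of the kernel ball, and we do not claim that it is efficient. In LLP we treat the proportions as population quantities, as \citet{scott19} do. Our division of the loss relies on class probabilities being one-dimensional, and we leave the multiclass case open.

\section{PROOFS}
\label{sec:proofs}

In the LLP setting, $\ell$ now denotes the reweighted loss. Subtracting $\inf_t\ell(t,y)$ from $\ell(\cdot,y)$ changes no excess risk and no gap, so in the upper bounds we may assume $H(0)=H(1)=0$.

In both settings $\Phi=-\sum\lambda\log\lambda$ and $I=\sum(\lambda')^2/\lambda>0$, where the sums run over a finite list of affine functions that are positive on $(0,1)$. Each such function satisfies
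\begin{equation}
\label{eq:affine}
|\lambda'|\le\lambda(p)/\un p,\qquad 2\un p\,\lambda(\tfrac12)\le\lambda(p)\le2\lambda(\tfrac12).
\end{equation}
In particular $I$ is a weight function, and
\begin{equation}
\label{eq:Ibounds}
\tfrac12I(\tfrac12)\le I(p)\le I(\tfrac12)/(2\un p).
\end{equation}
With $x=h|\lambda'|/\lambda(p)\le1$, the contribution of $\lambda$ to $\Delta_\Phi(p,h)$ is $\lambda(p)\sum_{k\ge1}x^{2k}/(2k(2k-1))$. Hence
\begin{equation}
\label{eq:second}
\tfrac12h^2I(p)\le\Delta_\Phi(p,h)\le h^2I(p).
\end{equation}

For a weight function $\omega$ let
$$G_\omega(p):=\int_0^1\min(p,c)\big(1-\max(p,c)\big)\,\omega(c)\,dc .$$
This function is continuous, vanishes at $0$ and $1$, and equals $g_\omega(p,p)$ on $(0,1)$. It satisfies $G_\omega''=-\omega$ as a distribution, and $G_\omega\le\int c(1-c)\omega(c)\,dc$. Both $g_\omega$ and $G_\omega$ are linear in $\omega$.

The first lemma produces the weight function used by the rule.

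\begin{lemma}
\label{lem:smooth}
Let $\beta>0$ and let $L$ be affine. Suppose that $J_H-\beta J_\Phi\le L(p)$ for every $p$ and every split of $p$. Then there is a weight function $\omega\le\beta I$ with $H-L\le G_\omega\le H$.
\end{lemma}

\begin{proof}
Let $F=\beta\Phi-H$ and let $\bar F$ be its least concave majorant. Then $\bar F(p)$ is the maximum of $\E F(U)$ over splits of $p$. The function $\bar F$ is continuous, equals $F$ at $0$ and $1$, and is affine on each component of $\{\bar F>F\}$. Put $G=\beta\Phi-\bar F$. By hypothesis $H-G=\bar F-F$ lies between $0$ and $L$, and $G(0)=G(1)=0$.

We claim that $G$ is concave. At every $p\in(0,1)$, some affine function equals $G$ at $p$ and dominates $G$ near $p$. Indeed, if $G(p)=H(p)$ we take a supporting line of $H$, and otherwise $G$ is locally $\beta\Phi$ minus an affine function. Suppose that $G$ minus one of its chords had a negative minimum on the chord's interval. At the leftmost minimizer, the dominating line would have to be parallel to the chord. The difference would then be constant near that point, a contradiction.

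So $G$ and $\bar F$ are concave with sum $\beta\Phi$, and the nonnegative measures $-G''$ and $-\bar F''$ add up to $\beta I(c)\,dc$. Thus $-G''$ has a density $\omega\le\beta I$, and the boundary values give $G=G_\omega$.
\end{proof}

The second lemma shows that one noisy label can learn any proper loss whose weight function lies below a multiple of its information. It is a noisy-label form of the curvature criterion of \citet{erven12}.

\begin{lemma}
\label{lem:one}
Let $0\le\omega\le\beta I_\rho$. Put $\kappa=\omega/(\beta I_\rho)$, $\lambda_z=\lambda_z^\rho$, and
$$u(q,z):=-\int_{1/2}^q\kappa(c)\frac{\lambda_z'}{\lambda_z(c)}\,dc .$$
Then for $q\in(0,1)$,
\begin{align}
\beta\sum_z\lambda_z(p)\,u(q,z)&=g_\omega(q,p)-g_\omega(\tfrac12,p),&&p\in[0,1],\label{eq:unbiased}\\
\sum_z\lambda_z(p)\,e^{u(p,z)-u(q,z)}&\le1,&&p\in(0,1).\label{eq:central}
\end{align}
\end{lemma}

\begin{proof}
Since $\lambda_z(p)=\lambda_z(q)+(p-q)\lambda_z'$ and $\sum_z\lambda_z'=0$, both sides of \eqref{eq:unbiased} equal $\int_{1/2}^q(c-p)\omega(c)\,dc$.

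The left side of \eqref{eq:central} is locally absolutely continuous in $q$ and equals $1$ at $q=p$. Its derivative is almost everywhere
$$\kappa(q)\,\theta\,\big(A_1(q)-A_{-1}(q)\big),\qquad A_z(q):=\exp\Big(-\int_p^q(1-\kappa(c))\frac{\lambda_z'}{\lambda_z(c)}\,dc\Big).$$
For $q>p$ we have $A_1\le1\le A_{-1}$, and for $q<p$ these inequalities are reversed. So the maximum is at $q=p$.
\end{proof}

Both upper bounds follow from the next theorem, which allows the noise rates to be chosen sequentially.

\begin{thm}
\label{thm:master}
Let $\beta,\eps>0$, let $L$ be affine, and let $\omega$ be a weight function with $H-L\le G_\omega\le H$. Suppose that in rounds $s=1,\dots,n$ we observe $(X_s,\Yt_s)$, with conditional law $P^{\rho_s}$ given the past. Suppose that $\rho_s$ and a weight function $\omega_s\le\beta I_{\rho_s}$ are determined by the earlier noisy labels, and that $\omega_0:=\omega-\sum_{s\ge1}\omega_s\ge0$. Put $r=\int_0^1c(1-c)\omega_0(c)\,dc$. Then for every class $\sF=\{f_1,\dots,f_M\}$ of bounded decision functions there is a learner, not depending on $P$, with
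$$
\E\,\sE_P(\fh)-\min_j\sE_P(f_j)\le L\big(P(Y=1)\big)+\beta d+\E r+2\eps .
$$
The learner does not use the observations of rounds with $\omega_s=0$ to update its weights.
\end{thm}

\begin{proof}
We first convert each $f_j$ into a probability estimate. Fix $t$, and for $y=\pm1$ consider the set $\{q\in(0,1):g_\omega(q,y)<\ell(t,y)+\eps\}$. Both sets are open and nonempty. They cover $(0,1)$, because $g_\omega(q,q)\le H(q)\le\ell(t,q)$. By connectedness they intersect. Taking the first suitable rational in a fixed enumeration, we obtain measurable functions $q_j$ with
\begin{equation}
\label{eq:dominate}
g_\omega(q_j(x),y)\le\ell(f_j(x),y)+\eps\qquad\text{for all }x,y.
\end{equation}

Write $g_s=g_{\omega_s}$, and let $u_s$ be given by Lemma~\ref{lem:one} for $(\rho_s,\omega_s)$. By \eqref{eq:unbiased}, $\beta u_s(q,\cdot)$ is the corrected version of $g_s(q,\cdot)-g_s(\frac12,\cdot)$. Since $0\le g_s\le g_\omega$ and there are finitely many label histories, all the values $u_s(q_j(x),z)$ are bounded. Let $\nu_s$ be the probability vector with $\nu_s(j)\propto\exp(-\sum_{s'<s}u_{s'}(q_j(X_{s'}),\Yt_{s'}))$, and define
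$$
\bar u_s(x,z):=-\log\sum_j\nu_s(j)e^{-u_s(q_j(x),z)},\qquad
v_s(x,p):=g_s(\tfrac12,p)+\beta\sum_z\lambda_z^{\rho_s}(p)\,\bar u_s(x,z).
$$
The function $v_s$ is affine in $p$ and is determined before round $s$.

The normalizing constants of the $\nu_s$ telescope, so for every $j$,
$$\sum_s\bar u_s(X_s,\Yt_s)\le\sum_su_s(q_j(X_s),\Yt_s)+d .$$
Let $(X,Y)\sim P$ be independent of the data. Conditioning each term on the past, and using \eqref{eq:unbiased}, $\sum_sg_s\le g_\omega$ and \eqref{eq:dominate}, we get
\begin{equation}
\label{eq:vupper}
\E\sum_sv_s(X,\eta(X))\le\E\sum_sg_s(q_j(X),Y)+\beta d\le\sE_P(f_j)+\eps+\beta d .
\end{equation}

On the other hand, for $p\in(0,1)$, \eqref{eq:unbiased}, the inequality $-\log x\ge1-x$, and \eqref{eq:central} give
$$
v_s(x,p)-G_{\omega_s}(p)=-\beta\sum_z\lambda_z^{\rho_s}(p)\log\sum_j\nu_s(j)e^{u_s(p,z)-u_s(q_j(x),z)}\ge0 .
$$
Since $G_{\omega_0}\le r$, the affine function $v(x,p):=\sum_sv_s(x,p)+r+L(p)$ is at least $G_\omega(p)+L(p)\ge H(p)$. This extends to $p\in[0,1]$ by continuity. The loss is convex, so the minimax theorem gives
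$$\inf_t\max_{p\in[0,1]}\big(\ell(t,p)-v(x,p)\big)=\max_{p\in[0,1]}\big(H(p)-v(x,p)\big)\le0 .$$
Let $\fh(x)$ be the first rational $t$ with $\ell(t,p)<v(x,p)+\eps$ at $p=0$ and $p=1$. It exists because $\ell$ is continuous, and the inequality then holds for all $p$. Take $p=\eta(x)$, integrate, and apply \eqref{eq:vupper}.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}

Plans can be mixed, so $V$ is concave on $[0,\infty)$. It is also finite and nondecreasing. Let $\beta_0\ge0$ be a supergradient at $d$, and let $L$ be the constant $V(d)-\beta_0d$. Every plan satisfies $J_H\le V(J_\Phi)\le L+\beta_0J_\Phi$, and $J_\Phi\ge0$. So Lemma~\ref{lem:smooth} applies for any $\beta>\beta_0$.

List the observations in any fixed order and set $\omega_s=\omega I_{\rho_s}/I$. Then $\omega_s\le\beta I_{\rho_s}$ and $\omega_0=0$. Theorem~\ref{thm:master} gives $\sR_M\le L+\beta d+2\eps$. Let $\beta\downarrow\beta_0$ and $\eps\downarrow0$.

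\subsection{Proof of the Upper Bound in Theorem \ref{thm:llp}}

With $H$ and $\Phi$ held fixed, the map $(d',\pi')\mapsto V_{\pi'}(d')$ is concave on $[0,\infty)\times[0,1]$. A supergradient at the interior point $(d,\pi)$ gives $\beta_0\ge0$ and an affine $L$ such that $L(\pi)+\beta_0d=V_\pi(d)$, and $J_H\le L(\E U)+\beta_0J_\Phi$ for every plan. Constant $U$ shows that $L\ge0$. Fix $\beta>\beta_0$ and take $\omega$ from Lemma~\ref{lem:smooth}.

Run the pairing of Sec.~\ref{sec:pairing}, and let $\widehat I=\sum_sI_{\rho_s}$ be the information it delivers. We show that for each $c\in(0,1)$,
\begin{equation}
\label{eq:lossless}
\E\big(I(c)-\widehat I(c)\big)^2\le\frac{9\,I(c)}{\un\pi\,\un c}.
\end{equation}
For each instance $i$ let $\iota_i=\theta_i^2/\lambda_i(c)$, so that $I(c)=\sum_i\iota_i$. We have $|\theta_i|\le1/\un\pi$, and $\iota_i\le|\theta_i|/\un c$ by \eqref{eq:affine}. Write
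$$I(c)-\widehat I(c)=\Big(\sum_{i\text{ removed}}\iota_i-\widehat I(c)\Big)+\sum_{i\text{ left}}\iota_i .$$
In each round, $I_{\rho_s}(c)=\alpha\iota_i+(1-\alpha)\iota_{i'}$ is the conditional mean of $\iota$ at the removed instance. So the first term is the final value of a martingale. Its second moment is at most $\sum_i\iota_i^2\le I(c)/(\un\pi\,\un c)$.

For the second term, note that $\sum_i\theta_i=0$, so $|\theta_i|$ has the same total $\Theta$ in the two queues. At the end one queue is empty, and the other retains a total $\phi\Theta$ for some $\phi\in[0,1]$. Thus $\phi\Theta=|\sum_{i\text{ removed}}\theta_i|$. By the choice of $\alpha$, this sum is also the final value of a martingale, whence $\E(\phi\Theta)^2\le\sum_i\theta_i^2\le2\Theta/\un\pi$. Within each queue, the ratio
$$\frac{\iota_i}{|\theta_i|}=\Big(\frac1{|\theta_i|}+\operatorname{sign}(\theta_i)(c-\pi)\Big)^{-1}$$
increases with $|\theta_i|$. The instances left over have the smallest ratios in their queue, so the second term is at most $\phi I(c)$. Since $I(c)\le2\Theta/\un c$, its second moment is at most $4I(c)/(\un\pi\,\un c)$. Minkowski's inequality proves \eqref{eq:lossless}.

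Let $K=9/\un\pi$, $\delta=\min(1,\sqrt{K/d})$ and $\beta'=(1+\delta)\beta$. Assign the loss greedily:
$$\omega_s=\min\Big\{\beta'I_{\rho_s},\ \omega-\sum_{1\le s'<s}\omega_{s'}\Big\}.$$
After the pairing stops, pad with fictitious rounds in which $\omega_s=0$; they have no effect on the learner. Using $\omega\le\beta I$ and $(x-y)_+\le x^2/(4y)$ for $y>0$,
$$
\omega_0=(\omega-\beta'\widehat I)_+\le\beta\big((1+\delta)(I-\widehat I)-\delta I\big)_+\le\frac{\beta\,(I-\widehat I)^2}{\delta I}.
$$
By \eqref{eq:lossless}, $\E r\le\beta K/\delta$. Theorem~\ref{thm:master}, applied with $\beta'$, gives
$$\sR_M\le L(\pi)+\beta\,(d+\delta d+K/\delta)+2\eps\le L(\pi)+\beta d\,\big(1+\sqrt{K/d}\big)^2+2\eps .$$
Let $\beta\downarrow\beta_0$ and $\eps\downarrow0$, and use $L(\pi)\ge0$.

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:main} and \ref{thm:llp}}

We treat the two settings together. For Theorem~\ref{thm:main}, put $\varpi=1$ and call every plan admissible. For Theorem~\ref{thm:llp}, put $\varpi=\un\pi$ and call a plan admissible if $\E U=\pi$. In both cases the observations are independent, and the $s$th has a density $\lambda_{sz}(\eta(x))$ with respect to the $X$-marginal of $P$ times counting measure on $z$. In LLP the variable $z$ takes only one value. In this notation $\Phi=-\sum_{s,z}\lambda_{sz}\log\lambda_{sz}$.

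Very unbalanced splits would prevent a bound that is uniform in the loss, so we remove them first.

\begin{lemma}
\label{lem:balance}
Let $0<\delta\le\frac12$ and $0<\zeta\le(1+2\delta/\varpi)^{-1}$. Every admissible plan can be replaced by an admissible plan in which all gaps are multiplied by $\zeta$, and every two-point split gives probability at least $\delta^2$ to both of its points.
\end{lemma}

\begin{proof}
Suppose a split of $p$ on $a<b$ gives probability $\alpha\in(0,\delta)$ to $b$; the case of a small probability at $a$ is symmetric. Let $k=\lfloor\log\alpha/\log\delta\rfloor\ge1$ and $x=\alpha^{1/k}\in[\delta^2,\delta]$. Put $p_i=a+(p-a)x^{-i}$, so that $p_0=p$, $p_k=b$ and $p_i=(1-x)a+xp_{i+1}$. Replace the split by the splits of $p_i$ on $\{a,p_{i+1}\}$ for $0\le i<k$, giving the $i$th of them $x^i$ times the original mass. For every $F$,
$$\sum_{i<k}x^i\big(F(p_i)-(1-x)F(a)-xF(p_{i+1})\big)=F(p)-(1-\alpha)F(a)-\alpha F(b),$$
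so no gap changes.

Do this for every such split. The terms with $i=0$ keep the original masses and means, and the others have total mass at most $2\delta$. Now multiply all masses by $\zeta$. The total mass is at most one. In LLP, the mass-weighted sums of the means and of their complements are at most $\zeta(\pi+2\delta)\le\pi$ and $\zeta(1-\pi+2\delta)\le1-\pi$. Adding point masses at $0$ and $1$ completes an admissible plan.
\end{proof}

Start from an admissible plan with $J_\Phi\le d$ and $J_H=J$, and let $(W,U)$ be its replacement. From now on gaps refer to $(W,U)$, so $J_H=\zeta J$ and $J_\Phi\le\zeta d$. We choose $\delta$ and $\zeta$ below.

\paragraph{The hard distributions.}
Let $X=(W,U_1,\dots,U_M)$, where the $U_j$ are conditionally iid copies of $U$ given $W$. Let $P_j$ have this $X$-marginal and $\eta(X)=U_j$. In LLP, each $P_j$ has class prior $\pi$. The feature space is finite, and we can choose $f_j$ with $\sE_{P_j}(f_j)$ arbitrarily close to $\E H(U)$.

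Draw $j^*$ uniformly, generate the data from $P_{j^*}$, and let $\nu$ be the posterior of $j^*$. Any learner has average risk at least $\E H(\sum_j\nu_jU_j)$, where $X$ is independent of the data. Put
$$\chi:=\E\sum_j\nu_j^2=\E\,\nu_{j^*}.$$
Condition on a value $w$ of $W$ whose split has two points $a<b$. Let $\alpha$ be the probability of $b$, let $J_H(w)$ be the gap of this split, and let $T=\sum_j\nu_j{\bf 1}\{U_j=b\}$. By concavity,
$$H\Big(\sum_j\nu_jU_j\Big)\ge(1-T)H(a)+TH(b)+J_H(w)\min\Big\{\frac T\alpha,\frac{1-T}{1-\alpha}\Big\}.$$
The variable $T$ has mean $\alpha$ and variance $\alpha(1-\alpha)\chi$. The minimum is at least $T(1-T)/\max(\alpha,1-\alpha)$, which has mean $\un\alpha(1-\chi)$. Also, the mean of the minimum is exactly $1-\E|T-\alpha|/(2\alpha(1-\alpha))$, which is at least $1-\sqrt{\chi/(2\un\alpha)}$. Since $\un\alpha\ge\delta^2$, averaging over $W$ gives
\begin{equation}
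\label{eq:chi}
\sR_M\ge\zeta J\,\max\Big\{\delta^2(1-\chi),\ 1-\sqrt{\chi/(2\delta^2)}\Big\}.
\end{equation}

To bound $\chi$, let $Q$ be the law under which the observations are independent with densities $\lambda_{sz}(\bar U)$. These integrate to one; in LLP this uses $\E\bar U=\pi$. The likelihood ratio of the data under $P_j$ with respect to $Q$ is $\Lambda_j=\prod_s\Lambda_{js}$, where $\Lambda_{js}$ is $\lambda_{sz}(U_j)/\lambda_{sz}(\bar U)$ evaluated at observation $s$. Because $\lambda_{sz}(\bar U)=\E[\lambda_{sz}(U)\mid W]$,
\begin{equation}
\label{eq:lr}
\Lambda_{js}\le\delta^{-2},\qquad\E_{P_j}\log\Lambda_j=J_\Phi .
\end{equation}

\paragraph{The constant factor.}
Take $\delta=\frac12$ and $\zeta=\varpi/6$. By \eqref{eq:lr}, the mutual information between $j^*$ and the data is at most $d/6$. A draw from $\nu$ equals $j^*$ with probability $\chi$. So Fano's inequality gives $\mathrm{kl}(\chi,1/M)\le d/6$, where $\mathrm{kl}$ is the binary relative entropy. However, $\mathrm{kl}(\frac34,\frac12)>0.13>\frac16\log2$, and for $M\ge3$ we have $\mathrm{kl}(\frac34,\frac1M)\ge\frac34d-0.57>d/6$. Thus $\chi<\frac34$, and \eqref{eq:chi} gives $\sR_M\ge\varpi J/96$.

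\paragraph{The sharp factor.}
We may assume $\varepsilon_d<\varpi$. Take $\delta=\varepsilon_d/3<\frac13$ and $\zeta=1-2\delta/\varpi$, so that $J_\Phi\le(1-2\delta)d$. Put $A=2\log(1/\delta)$. Then $2\le A\le\log(2+d)$, and so $\delta^2d\ge9A^2$.

We use the inequality
$$x\log^2x\le(2+A)(x\log x-x+1),\qquad0\le x\le e^A .$$
For $x\le1$ it holds because $2(x\log x-x+1)-x\log^2x$ is nonincreasing and vanishes at $1$. For $x=e^y$ with $0\le y\le A$, it holds because $(2+y)(ye^y-e^y+1)-y^2e^y=\sum_{k\ge3}(k-2)y^k/k!\ge0$. Applying it to $\Lambda_{js}$ and integrating under $Q$ gives
$$\sum_s\E_{P_j}\log^2\Lambda_{js}\le2AJ_\Phi\le2A(1-2\delta)d .$$
Bernstein's inequality \citep[eq.~(2.10)]{blm13} states that a sum of independent variables, each at most $A$ and with second moments summing to at most $v$, exceeds its mean by $t$ with probability at most $\exp(-t^2/(2v+2At/3))$. Taking $t=\delta d$, we find that under $P_j$ the event $\log\Lambda_j>(1-\delta)d$ has probability at most $\exp(-\delta^2d/(4A))\le e^{-2A}=\delta^4$. On the complement of this event we change measure to $Q$, and obtain
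$$\chi=\frac1M\sum_j\E_{P_j}\nu_j\le\delta^4+\frac{e^{(1-\delta)d}}M\,\E_Q\sum_j\nu_j=\delta^4+e^{-\delta d}\le2\delta^4 .$$
(Where every $\Lambda_j$ vanishes, $\nu$ is taken to be uniform.) Now \eqref{eq:chi} gives $\sR_M\ge(1-2\delta/\varpi)(1-\delta)J\ge(1-\varepsilon_d/\varpi)J$.

Taking the supremum over the original plan proves both lower bounds.

\subsection{Proof of Proposition \ref{prop:mod}}

The proof applies in both settings. Symmetric splits and \eqref{eq:second} show that $V\ge\psi$.

For the converse, fix $\beta>2\psi(d)/d$ and a split of $p$ on $a<b$. Let $F$ be $H-\beta\Phi$ minus the affine function that agrees with it at $a$ and $b$, so that $J_H-\beta J_\Phi=F(p)$. Suppose $F$ has a positive maximum over $[a,b]$, attained at $c$. Put $h=\min(c-a,b-c)$ and $h_0=\sqrt{d/I(c)}$. If $h_0\le h$, then \eqref{eq:second} gives
$$0\le\Delta_F(c,h_0)\le\psi(d)-\beta d/2<0,$$
which is impossible. So $h<h_0$. Since $F$ vanishes at one of $c\pm h$, we get $F(c)/2\le\Delta_F(c,h)\le\Delta_H(c,h)\le\psi(d)$.

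Hence $J_H\le2\psi(d)+\beta J_\Phi$ for every split, and so for every plan. Letting $\beta\downarrow2\psi(d)/d$ gives $V\le4\psi$.

In LLP, we may use any plan with probability $\un\pi$ and add point masses at $0$ and $1$ to make the mean equal to $\pi$. So $\un\pi V\le V_\pi\le V$, which gives the comparison with $\psi$ in Theorem~\ref{thm:llp}.

\subsection{Proof of Corollary \ref{cor:losses}}

For the table it suffices to evaluate $\psi$. The hinge loss has $H=2\un p$ and $\Delta_H(p,h)\le2h$, with equality at $p=\frac12$. The squared loss has $H=4p(1-p)$ and $\Delta_H=4h^2$. By \eqref{eq:Ibounds}, every allowed $h$ is at most $\min(\frac12,\sqrt{d/(2S)})$, while $h=\min(\frac12,\sqrt{d/(4S)})$ is allowed at $p=\frac12$. This gives the first two entries.

For the logistic and exponential losses, $-H''(c)\asymp\un c^{-a}$, with $a=1$ and $a=\frac32$ respectively. We have
$$\Delta_H(p,h)=-\frac{h^2}2\int_{-1}^1(1-|x|)\,H''(p+xh)\,dx,$$
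and $c=p+xh$ satisfies $(1-|x|)\un p\le\un c\le2\un p$. Hence $\Delta_H(p,h)\asymp h^2/\un p^a$, and
$$\psi(d)\asymp\sup_p\min\big\{\un p^{2-a},\ d/(\un p^aI(p))\big\}.$$
The supremum is at least $\tau^{2-a}$ by the definition of $\tau$, and points with $\un p\le\tau$ contribute no more than this. Suppose $\tau<p\le\frac12$. Then $\tau^2I(\tau)\ge d$ by continuity. Also $pI(p)$ is nondecreasing, because each $p/\lambda(p)$ is. So $d/(p^aI(p))\le d/(\tau^aI(\tau))\le\tau^{2-a}$. The case $p\ge\frac12$ is symmetric.

It remains to find the constant for the hinge loss, here and in Theorem~\ref{thm:llp}. In both cases $H$ is piecewise affine with a single kink, at a point $p_0$ where the slope drops by $\sigma$. Here $p_0=\frac12$ and $\sigma=4$. In LLP, $H(p)=\min\{p/\pi,(1-p)/(1-\pi)\}$, so $p_0=\pi$ and $\sigma=1/(\pi(1-\pi))$. In both cases $I(p_0)=\sigma^2S/4$. Let $h=\sqrt{2d/I(p_0)}$ and $x=h/\un{p_0}$, which tends to zero. By \eqref{eq:affine}, $I(p_0)/(1+x)\le I\le I(p_0)/(1-x)$ on $[p_0-h,p_0+h]$.

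Use the split on $p_0\pm h$ with probability $1-x$, and the point mass at $p_0$ otherwise. This plan has $\E U=p_0$, $J_\Phi\le d$ and $J_H=(1-x)\sigma h/2$. Conversely, extend $H$ affinely beyond $[0,1]$, and let $G$ be its average over shifts uniform on $[-h,h]$. Then $0\le H-G\le\sigma h/4$, and $-G''$ equals $\sigma/(2h)$ on $[p_0-h,p_0+h]$ and zero elsewhere. So $J_\Phi\le d$ implies
$$J_H\le\frac{\sigma h}4+J_G\le\frac{\sigma h}4+\frac{\sigma(1+x)d}{2hI(p_0)}\le(1+x)\frac{\sigma h}2 .$$
Finally, $\sigma h/2=\sqrt{2d/S}$.

\subsection{Proof of Theorem \ref{thm:compare}}

(a) If $I_\cB\le cI_\cA$, then $J_{\Phi_\cB}\le cJ_{\Phi_\cA}$ for every plan. So $V_\cA(d)\le V_\cB(cd)\le cV_\cB(d)$, by concavity.

For the converse, keep the notation $\Phi_\cA,\Phi_\cB$ for the original sample sizes, and define
$$\ell(t,-1)=\max_{p\in[0,1]}\{\Phi_\cB(p)+pt\},\qquad\ell(t,1)=\max_{p\in[0,1]}\{\Phi_\cB(p)-(1-p)t\}.$$
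This loss is nonnegative, convex and $1$-Lipschitz, and by biconjugation its Bayes risk is $H=\Phi_\cB$. When the sample sizes are multiplied by $k$, we therefore have $V_\cB(d)\le d/k$. By continuity of the information functions, some short split has $J_{\Phi_\cB}>cJ_{\Phi_\cA}>0$. For large $k$, use this split with probability $d/(kJ_{\Phi_\cA})\le1$, and a point mass otherwise. This shows that $V_\cA(d)>cd/k$.

(b) Suppose $h\le\un p$ and $h^2I_\cA(p)\le d$. By \eqref{eq:Ibounds}, $h\le\sqrt{d/(2S_\cA)}\le d/(2S_\cB)$, and then $h^2I_\cB(p)\le2S_\cB h^2/\un p\le d$. Thus $\psi_\cA\le\psi_\cB$, and Proposition~\ref{prop:mod} applies.

(c) Symmetric noise at rate $\rho<\frac12$ has information $1/(a+p(1-p))$, where $a=\rho(1-\rho)/(1-2\rho)^2$ can be any positive number. For an integer $b\ge2$, give source $i$ the parameters $a_i=b^{-2i}$ and $n_i=b^{N-i}$. At a point with $p(1-p)=a_j$, source $j$ contributes $b^{N+j}/2$ to $I(p)$, and source $i$ contributes at most $b^{N+j-|i-j|}$. So deleting source $j$ divides $I(p)$ by more than $(b-1)/4$.

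Apply (a) with $\cB$ the full collection and $\cA$ each of the $N$ reduced collections. The loss is the same each time, and it is a margin loss because $\Phi_\cB(p)=\Phi_\cB(1-p)$. By Theorem~\ref{thm:main}, after the sample sizes are multiplied by a large integer, each deletion multiplies $\sR_M$ by more than $(b-1)/384$. Take $b$ large.

\subsection{Proof of Theorem \ref{thm:kernel}}

(a) For a Gaussian kernel on $[0,1]^D$ and $0<\eps\le R/2$, the ball $B_k(R)$ has an $\eps$-net in the supremum norm whose log-cardinality is at most $C\log^{D+1}(R/\eps)$, with $C$ depending only on $k$ and $D$ \citep{zhou02}. Take $\eps=1/n$ and apply \eqref{eq:fast} to the net. The loss is $1$-Lipschitz, so passing to the net costs at most $1/n$.

(b) Fix $x_+\ne x_-$, and let $P$ give mass $\frac12$ to each of $(x_+,1)$ and $(x_-,-1)$. The multiple of $k(\cdot,x_+)-k(\cdot,x_-)$ of norm $R$ has margin $cR$ at both points, where $c=\sqrt{(1-k(x_+,x_-))/2}>0$. So the best risk in the ball is at most $e^{-cR}=o(n^{-1/2})$.

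Let $\varphi(t)=\log(1+e^{-t})$, and for a function $f$ write $a=f(x_+)$ and $b=-f(x_-)$. Since $\varphi(-t)=\varphi(t)+t$, an observation from source $1$ has corrected loss $\varphi(a)-\Yt a$ at $x_+$, where $\Yt$ is a fair sign, and $\varphi(b)$ at $x_-$. Source $2$ is the mirror image. Therefore
$$\Ehat_w(f)=\mu\,\varphi(a)+(1-\mu)\,\varphi(b)+w_1\xi_1a+w_2\xi_2b$$
for some $\mu\in[0,1]$ depending on $w$ and the data. Here $\xi_1$ and $\xi_2$ are independent and do not depend on $w$. Each is an average of $n$ iid variables taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By the central limit theorem, the probability that both are at least $1/(2\sqrt n)$ converges to $\Pr(Z\ge1/\sqrt2)^2>0.057$, where $Z$ is standard normal.

Work on this event, and let $f$ be any weighted minimizer. Shrinking $f$ does not increase the penalty, so the derivative of $t\mapsto\Ehat_w(tf)$ at $t=1$ is nonpositive. That is,
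$$w_1\xi_1a+w_2\xi_2b\le\mu\frac a{1+e^a}+(1-\mu)\frac b{1+e^b}.$$
Let $m=\min(a,b)$. If $m\ge1$, the left side is at least $m/(2\sqrt n)$ and the right side is at most $me^{-m}$, so $e^{-m}\ge1/(2\sqrt n)$. If $m<1$, the same conclusion holds for $n\ge2$. Hence $\sE_P(f)\ge\frac12\log(1+e^{-m})\ge1/(8\sqrt n)$, which proves the claim.

(c) By symmetry, assume all observations come from source $2$. Let $X$ be a constant $x_0$, let $h=1/(8\sqrt n)$, and consider $\eta(x_0)=0$ and $\eta(x_0)=2h$. The noisy labels are positive with probability $\frac12$ and $\frac12+h$ respectively. The relative entropy of the second data law with respect to the first is at most $2n\cdot4h^2=\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

For every prediction $t$, the two excess risks over the Bayes risk add up to
$$2\ell(t,h)-H(0)-H(2h)\ge2\Delta_H(h,h)\ge h .$$
The last step is \eqref{eq:second} for one clean label, whose entropy is $H$. So under one of the two distributions, the expected excess over the Bayes risk is at least $3h/8=3/(64\sqrt n)$. Functions in $B_k(R)$ take every value in $[-R,R]$ at $x_0$. For large $n$, the best of them is therefore within $e^{-R}=o(n^{-1/2})$ of the Bayes risk under either distribution, and the claim follows.

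\end{document}
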